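# Nested Moves for Truncated Convex Models with Varying Truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximum *a posteriori* estimation in random fields whose pairwise potentials are truncations of one convex function $d$, when the truncation factor may change from edge to edge within a range $[m,M]$. Range moves tie their interval length to a single truncation factor, and their analysis gives no bound better than order $\sqrt{M/m}$ in this setting. For every non-negative convex $d$ that vanishes only at $0$, and is either symmetric or everywhere larger on one side, we identify an explicit quantity $\Gamma(d,m,M)$ that governs the problem. An st-MINCUT based algorithm, which nests range moves inside one another, has a multiplicative bound of $42\Gamma$. The standard linear programming (LP) relaxation has integrality gap at least $\Gamma/151$, even when only the two extreme truncation factors occur. Under the Unique Games Conjecture, obtaining a bound below $\Gamma/151$ is NP-hard.

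The effect of varying the truncation depends on the shape of $d$. For the quadratic prior it costs only a constant factor. For the Huber prior with knee $\delta$ and $M\ge\delta^2$, the bound is of order $\delta\,(1+\log(M/m)/\log 2\delta)$.

## 1 Introduction

Truncated convex potentials express the belief that a signal is smooth except at a few discontinuities. The convex part prices small changes, and the truncation factor prices a discontinuity. The second price need not be the same everywhere: in stereo, for example, a jump in depth is more plausible across an image contour. We ask what happens to the guarantees of move making when each edge has its own truncation factor.

Consider random variables $v_0,\dots,v_{n-1}$, labels $\{0,\dots,h-1\}$ and a collection $\mathcal E$ of ordered pairs of neighbours. A labelling $f$ has Gibbs energy

$$Q(f)=\sum_a\theta_a(f(a))+\sum_{(a,b)\in\mathcal E}w_{ab}\,\rho_{ab}(f(a)-f(b)),\qquad \rho_{ab}(z)=\min\{d(z),M_{ab}\}, \tag{1}$$

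where $\theta_a\ge0$, $w_{ab}\ge0$ and $1\le m\le M_{ab}\le M$. We write $\rho_m$ and $\rho_M$ for the truncations of $d$ at $m$ and $M$. Throughout, $d$ is convex on the integers and satisfies

$$d(0)=0,\qquad d(-1)=1,\qquad d(z)\ge d(-z)\ \text{ for all } z\ge0. \tag{2}$$

Up to scaling, this covers every symmetric convex function with $d(0)=0<d(1)$. It also covers skewed priors. A truncation factor below $1$ gives a multiple of the Potts potential $\min\{d,1\}$, so the condition $m\ge1$ loses nothing.

A feasible point $x$ of the standard LP relaxation consists of a distribution $x_a$ on the labels for each variable, and a coupling $x_{ab}$ of $x_a$ and $x_b$ for each edge. Its value is $U(x)+P(x)$, where

$$U(x)=\sum_{a,l}x_a(l)\theta_a(l),\qquad P(x)=\sum_{(a,b)\in\mathcal E}w_{ab}\sum_{l,l'}x_{ab}(l,l')\rho_{ab}(l-l').$$

### 1.1 Related Work

For a common truncation factor $M$, Chekuri *et al.* [3] rounded the LP relaxation with multiplicative bounds of $2+\sqrt2$ (truncated linear) and $O(\sqrt M)$ (truncated quadratic). Kumar and Torr [13] obtained the same bounds by moves over intervals of $L$ labels, building on [2, 6, 8, 20]. Their choice of $L$ depends on $M$. Applied edge by edge to (1), their analysis pays a factor of order $M/L$ on some edges and at least $L/m$ on others. No choice of $L$ brings both below $\sqrt{M/m}$.

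Hierarchies of labels were used for rounding by Kleinberg and Tardos [10]. Kumar and Koller [12] turned them into moves, by computing a labelling for each cluster of labels and combining these by $\alpha$-expansion. This gives an $O(\log h)$ bound for metrics. Kumar and Dokania [11] matched a large class of rounding schemes by moves that minimize submodular overestimates. Hartley and Ajanthan [7] used overestimates of linear growth to lengthen range moves. Our algorithm combines the hierarchy of [12] with the move of [13]. As in [11, 14], we analyse a move by thresholding a fractional solution.

Manokaran *et al.* [17] and Ene *et al.* [4] showed how to convert LP integrality gaps into hardness under the Unique Games Conjecture [9]. A proof of the conjecture has been announced [19]; we retain it as a hypothesis. Li and Anantharam [16] studied the related problem of coupling many distributions under a single cost function. We know of no published result that determines the best bound for (1).

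### 1.2 Our Results

Define the steepest chord slopes

$$\lambda(L)=\max_{1\le z\le L}\frac{\rho_M(z)}{z},\qquad \lambda^*=\max_{L}\lambda(L).$$

Let $J$ be the set of integers $j$ with $2^j\ge m$ and $d(2^j)\le M$. For $j\in J$ put $\lambda_j=d(2^j)/2^j$, which equals $\lambda(2^j)$ by convexity. Our results are stated in terms of

$$\Gamma=\lambda^*+\sum_{j\in J}c_j,\qquad c_j=\frac{\lambda_j}{1+\ln\lambda_j}. \tag{3}$$

Since $x/(1+\ln x)$ is non-decreasing for $x\ge1$, both $\lambda_j$ and $c_j$ are non-decreasing in $j$. In the following theorems $d$ satisfies (2), and the graph and the number of labels are unrestricted.

**Theorem 1.** *The algorithm of section 2 returns a labelling $f$ with $Q(f)\le U(x)+42\,\Gamma\,P(x)$ for every feasible $x$. A variant has multiplicative bound $42\Gamma+\varepsilon$ and runs in time polynomial in the input size, $M$ and $1/\varepsilon$.*

**Theorem 2.** *The integrality gap of the LP relaxation is at least $\Gamma/151$, even over instances in which every $M_{ab}$ equals $m$ or $M$.*

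**Theorem 3.** *Fix rational $d$, $m$ and $M$, and assume the Unique Games Conjecture. On instances in which every $M_{ab}$ equals $m$ or $M$, it is NP-hard to obtain any multiplicative bound smaller than $\Gamma/151$.*

| Prior $d(z)$ | Order of $\Gamma$ |
|---|---|
| $z^2$ | $\sqrt M$ |
| $\lvert z\rvert^p$ for a fixed $p>1$ | $M^{1-1/p}$ |
| Huber: $z^2$ for $\lvert z\rvert\le\delta$, else $\delta(2\lvert z\rvert-\delta)$, with $M\ge\delta^2$ | $\delta\,(1+\log(M/m)/\log2\delta)$ |
| Skewed: $\delta z$ for $z\ge0$, else $-z$, with $M\ge\delta$ | $\delta\,(1+\log(M/m)/\log2\delta)$ |
| $\lvert z\rvert\log_2(2\lvert z\rvert)$, with $m=1$ and $M$ large | $(\log M)^2/\log\log M$ |
| $\lvert z\rvert$ | $1+\log(M/m)$ |

Table 1: *Equation (3) evaluated for several priors, with $\delta\ge1$. The implied constants are absolute, except in the second row where they depend on $p$.*

## 2 Description of the Algorithm

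We apply a range move repeatedly, at increasing scales. The labellings computed at one scale serve as the labels of the next.

The scales are chosen as follows. Let $j_1=\lceil\log_2m\rceil$. While $j_i\in J$, let

$$j_{i+1}=j_i+\lceil1+\ln\lambda_{j_i}\rceil .$$

Let $T$ be the first index with $j_T\notin J$. Put $L_0=1$ and $L_i=2^{j_i}$. Then

$$L_1<2m,\qquad L_i/L_{i-1}\le4\lambda(L_{i-1})\ \ (2\le i\le T),\qquad d(L_T)>M,\qquad L_T\le4M. \tag{4}$$

Given an offset $o\in\{0,\dots,L_T-1\}$, a *block of level $i$* is a non-empty set of the form $\{0,\dots,h-1\}\cap[o+rL_i,\,o+(r+1)L_i)$ with $r\in\mathbb Z$. Its *children* are the blocks of level $i-1$ inside it. The whole label set is the *root*, and its children are the blocks of level $T$.

| |
|---|
| **Initialization** |
| - Fix an offset. Give each block of level 0 the constant labelling with its label. |
| **Iteration** |
| - Visit the other blocks by increasing level, and the root last. Start each from the labelling $f$ of any child. |
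| - A block below the root has one move, which offers the labellings of all its children. The root has one move per child, which offers that child's labelling. |
| - While some move has $\min\hat Q<Q(f)-\zeta$, replace $f$ by the labelling of a minimizer (§2.1). |
| **Termination** |
| - Repeat for every offset, and return the root labelling of least energy. |

Table 2: *Nested range moves. The tolerance $\zeta$ is zero except in the polynomial time variant.*

### 2.1 Graph Construction

We use two consequences of convexity and (2):

$$\rho_{ab}(z)\ge\min\{|z|,M_{ab}\},\qquad \rho_{ab}(z)\le\min\{\lambda(L)|z|,M_{ab}\}\ \text{ for }|z|\le L. \tag{5}$$

Consider a move that offers the labellings $g_1,\dots,g_q$ of consecutive children $B_1,\dots,B_q$, listed from left to right. Let $g_{q+1}=f$ be the current labelling. Each variable chooses an index $p_a\in\{1,\dots,q+1\}$ and takes the label $g_{p_a}(a)$. We encode this choice by the indicators $y_a^r=[p_a\le r]$ for $1\le r\le q$, and set $y_a^0=0$ and $y_a^{q+1}=1$.

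**Representing Unary Potentials** The unary cost of $v_a$ is $\sum_p\theta_a(g_p(a))(y_a^p-y_a^{p-1})$. This is exact and linear in the indicators.

**Representing Pairwise Potentials** For a block of level $i$, define

$$\kappa_{ab}^r=\min\{2L_{i-1}\lambda(L_i),M_{ab}\}\quad(r<q),\qquad \kappa_{ab}^q=\min\{L_i\lambda(L_i),M_{ab}\}.$$

At the root we have $q=1$ and set $\kappa_{ab}^1=M_{ab}$. With $\Delta_{ab}^p=\rho_{ab}(g_p(a)-g_p(b))$, we charge the edge $(a,b)$

$$w_{ab}\Big(\sum_{r=1}^q\kappa^r_{ab}\,|y_a^r-y_b^r|+\sum_{p=1}^{q+1}\Delta^p_{ab}\,(y_a^p-y_a^{p-1})(y_b^p-y_b^{p-1})\Big). \tag{6}$$

The function $\hat Q$ is the sum of the unary costs and the charges (6).

By (5), $\Delta^r_{ab}$ and $\Delta^{r+1}_{ab}$ are both at most $\kappa^r_{ab}$. Expand (6) using $|y-y'|=y+y'-2yy'$. The coefficient of $y_a^ry_b^r$ is $w_{ab}(\Delta^r_{ab}+\Delta^{r+1}_{ab}-2\kappa^r_{ab})\le0$. Every other product has a coefficient of the form $-w_{ab}\Delta^p_{ab}\le0$.

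We can therefore minimize $\hat Q$ by one st-MINCUT, with a vertex for each indicator. A term $-cyy'=cy(1-y')-cy$ gives an arc of capacity $c$ and a linear term. Linear terms give arcs to the terminals. Arcs of infinite capacity enforce $y_a^r\le y_a^{r+1}$, as in [8].

### 2.2 Properties of the Algorithm

**Lemma 1.** *$\hat Q$ is at least the energy of the chosen labelling, and equals $Q(f)$ when every variable keeps its label.*

*Proof.* If $p_a=p_b$, the charge (6) is exact. If exactly one of the two indices is $q+1$, the charge includes $w_{ab}\kappa^q_{ab}$, which bounds the cost of any two labels in the block. Otherwise the block has some level $i\le T$, and the two labels differ by less than both $L_i$ and $2|p_a-p_b|L_{i-1}$. By (5), their cost is at most $w_{ab}|p_a-p_b|\kappa^1_{ab}$, which is the charge. ∎

Each accepted move thus lowers the energy, and the algorithm terminates.

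Fix a feasible $x$. For a labelling $g$ and a set of labels $B$, let

$$E(g,B)=\sum_ax_a(B)\theta_a(g(a))+\sum_{(a,b)}\max\{x_a(B),x_b(B)\}\,w_{ab}\rho_{ab}(g(a)-g(b)).$$

For a move, write $I_r=B_1\cup\dots\cup B_r$. Let $\chi_{ab}(l,l')$ be the sum of $\kappa^r_{ab}$ over those $r$ for which $I_r$ contains exactly one of $l,l'$.

**Lemma 2.** *If $f$ is the final labelling of a block or of the root, then each of its moves satisfies*

$$E(f,I_q)\le\sum_{p=1}^qE(g_p,B_p)+\sum_{(a,b)}w_{ab}\sum_{l,l'}x_{ab}(l,l')\chi_{ab}(l,l')+\zeta .$$

*Proof.* Draw $\omega$ uniformly from $(0,1)$ and set $y_a^r=[\omega\le x_a(I_r)]$. For $p\le q$, the variable $v_a$ chooses $p$ with probability $x_a(B_p)$. Both ends of an edge choose $p$ with probability at most $\max\{x_a(B_p),x_b(B_p)\}$. Both keep their labels with probability $1-\max\{x_a(I_q),x_b(I_q)\}$. Hence

$$\mathbb E\,\hat Q\le Q(f)-E(f,I_q)+\sum_{p=1}^qE(g_p,B_p)+\sum_{(a,b)}w_{ab}\sum_r\kappa^r_{ab}|x_a(I_r)-x_b(I_r)|.$$

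The left side is at least $Q(f)-\zeta$, because the move is no longer accepted. Finally, $|x_a(I_r)-x_b(I_r)|$ is at most the $x_{ab}$-probability that $I_r$ contains exactly one of the two labels. ∎

**Lemma 3.** *Let the offset be uniformly random. The expected sum of $\chi_{ab}(l,l')$ over the moves of level $i$ is at most $20\lambda(L_i)\rho_{ab}(l-l')$. Over the moves of the root it is at most $2\lambda^*\rho_{ab}(l-l')$.*

*Proof.* Let $z=|l-l'|$. The two labels lie in different blocks of level $i$ with probability $\pi_i=\min\{z/L_i,1\}$. By (5),

$$\pi_i\le\frac{\min\{z,M_{ab}\}}{\min\{L_i,M_{ab}\}}\le\frac{\rho_{ab}(l-l')}{\min\{L_i,M_{ab}\}}. \tag{7}$$

Put $\beta=L_i/L_{i-1}$ and $\kappa=\min\{2L_{i-1}\lambda(L_i),M_{ab}\}$, so that $\kappa^q_{ab}\le\beta\kappa$.

If the labels lie in different blocks, each of those two blocks contributes at most $2\beta\kappa$. If they lie in the same block, it contributes $\kappa$ for each boundary of level $i-1$ between them. This second contribution is at most $\beta\kappa$ and has mean at most $\kappa z/L_{i-1}$, so its mean is at most $\beta\kappa\pi_i$. The expected total is at most $5\beta\kappa\pi_i$.

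Now $\beta\kappa/L_i\le2\lambda(L_i)$. We also have $\beta\kappa/M_{ab}\le4\lambda(L_i)$. For $i\ge2$ this follows from $\kappa\le M_{ab}$ and (4). For $i=1$ it follows from $\beta\kappa\le2L_1\lambda(L_1)$ and $L_1<2m$. Together with (7), this proves the first claim.

The root contributes $2M_{ab}\pi_T\le2\max\{1,M/L_T\}\rho_{ab}(l-l')$. Since $d(L_T)>M$, we have $M/L_T=\rho_M(L_T)/L_T\le\lambda^*$. ∎

*Proof of Theorem 1.* The root labelling satisfies $Q(f)\le\sum_BE(f,B)$, where $B$ ranges over the children of the root. At level 0, the quantities $E(g,B)$ sum to $U(x)$. Apply Lemma 2 from the root downwards, and average over the offset using Lemma 3. The best offset gives

$$Q(f)\le U(x)+\Big(2\lambda^*+20\sum_{i=1}^T\lambda(L_i)\Big)P(x)+h(T+1)\zeta .$$

For $i\le T-2$, the exponents $j_i,\dots,j_{i+1}$ all lie in $J$, so

$$\lambda(L_i)=(1+\ln\lambda_{j_i})\,c_{j_i}\le\sum_{j_i\le j<j_{i+1}}c_j .$$

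At most two terms remain, and each is at most $\lambda^*$. The coefficient of $P(x)$ is therefore at most $20\Gamma+22\lambda^*\le42\Gamma$. Taking $\zeta=0$ proves the first statement.

For the second, let $\varepsilon\le1$ and let $Q^*$ be the optimal energy. If $Q^*=0$, an optimum is constant on each component of the edges of positive weight, and can be found directly. Otherwise, try all polynomially many candidates for the largest single term $W$ in the energy of an optimal labelling, and keep the best result. For the correct candidate, $W\le Q^*\le(n+|\mathcal E|)W$.

Cap all unary potentials and weights at $W'=(42\Gamma+2)(n+|\mathcal E|)W$, and run the algorithm with $\zeta=\varepsilon W/(h(T+1))$. The output has capped energy at most $(42\Gamma+\varepsilon)Q^*<W'$. It therefore pays no capped term, and its true energy is the same. Every capped energy is at most $(n+M|\mathcal E|)W'$, and each accepted move gains more than $\zeta$. So each block accepts polynomially many moves. There are at most $4M$ offsets. ∎

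## 3 Lower Bounds

Let $\alpha$ be the least number such that the optimal energy is at most $\alpha$ times the LP optimum for every instance with truncation factors in $\{m,M\}$. Clearly $\alpha\ge1$, and $\alpha$ is finite by Theorem 1.

### 3.1 Integrality Gap

We bound the two parts of (3) separately.

**The Steepest Chord** Choose $z$ with $\rho_M(z)=\lambda^*z$. Take a directed cycle $v_0,\dots,v_z,v_0$ with unit weights and truncation $M$. For a large integer $N$, give $v_r$ unary cost $0$ on the labels $r+i(z+1)$, $0\le i<N$, and cost $M$ elsewhere.

The uniform distributions on these labels have LP value at most $z+1+M/N$. Indeed, on every edge the labels can be paired with difference $-1$, except for one pair on the closing edge.

In a labelling of zero unary cost, the differences along the cycle sum to zero and are all congruent to $-1$ modulo $z+1$. One of them is therefore at least $z$. So every labelling has energy at least $\rho_M(z)$. Letting $N\to\infty$ gives

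$$\alpha\ge\lambda^*z/(z+1)\ge\lambda^*/2. \tag{8}$$

The sum in (3) requires the losses at different scales to add up. We will make a rounding scheme select a high point of a Gaussian field that has variance $c_j$ at scale $d(2^j)$. Integration by parts then shows that the selected point must be sensitive to small changes in the field.

**The Covariance** If $J$ is empty, (8) proves Theorem 2. Otherwise take $h=2^{\max J}$ labels, and let

$$J'=\{j\in J:2^j\lambda_j^2\le h\},\qquad D=\sum_{j\in J'}c_j .$$

The set $J\setminus J'$ has at most $1+2\log_2\lambda^*\le3(1+\ln\lambda^*)$ elements. Each has $c_j\le\lambda^*/(1+\ln\lambda^*)$. Thus

$$\Gamma\le4\lambda^*+D, \tag{9}$$

and we may assume that $J'$ is non-empty. Put $s_j=\lfloor d(2^j)\rfloor$, so that $s_{j+1}\ge2s_j$ and $c_j/s_j\le2^{1-j}$. Define

$$K(z)=\sum_{j\in J'}c_j\,(1-|z|/s_j)_+ .$$

The matrix with entries $(s_j-|y-y'|)_+$ is the Gram matrix of the indicators of the sets $\{y,\dots,y+s_j-1\}$, and these indicators are linearly independent. Hence the $h\times h$ matrix $C_{yy'}=K(y-y')$ is positive definite, with diagonal entries $D$. The numbers $2^j\lambda_j^2$ at least double with $j$, so

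$$\sum_{z\in\mathbb Z}K(z)=\sum_{j\in J'}c_js_j\le\sum_{j\in J'}2^j\lambda_j^2\le2h. \tag{10}$$

**Lemma 4.** *If the labels $\ell,\ell_0,\dots,\ell_{h-1}$ take at most two distinct values, then*

$$\sum_{y=0}^{h-1}\big(K(\ell-y)-K(\ell_y-y)\big)_+\le\frac4m\sum_{y=0}^{h-1}\rho_m(\ell-\ell_y)+\frac{2h}m\big(\rho_m(\ell-\ell_0)+\rho_m(\ell-\ell_{h-1})\big)+3\sum_{y=0}^{h-2}\rho_M(\ell_{y+1}-\ell_y).$$

*Proof.* We may assume that $N\ge1$ of the labels $\ell_y$ equal some $\ell'\ne\ell$. Let $u=|\ell-\ell'|$.

Translating the function $(1-|z|/s_j)_+$ by $u$ changes each value by at most $u/s_j$. The decreases sum to at most $u$, since a unit translation gives a total decrease of $1$. They also sum to at most $s_j$. So scale $j$ contributes at most $c_j\min\{Nu/s_j,\,u,\,s_j\}$ to the left side.

The scales with $2^j\ge u$ contribute at most

$$Nu\sum_{2^j\ge\max\{u,m\}}2^{1-j}\le\frac{4Nu}{\max\{u,m\}}=\frac{4N\min\{u,m\}}m .$$

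By (5), this is at most the first term on the right.

If any scale in $J'$ has $2^j<u$, then $u>m$ and $\rho_m(\pm u)=m$. By (10), these scales contribute at most $2h$. The second term covers this when $\ell_0\ne\ell$ or $\ell_{h-1}\ne\ell$.

In the remaining case, the sequence $\ell_0,\dots,\ell_{h-1}$ passes from $\ell$ to $\ell'$ and back, so one of its steps is $+u$. Since $d(u)\le d(h)\le M$, the third term is at least $3d(u)$. Let $\lambda=d(u)/u$. Each scale with $2^j<u$ has $c_j\le\lambda/(1+\ln\lambda)$ and $s_j\le\lambda u$. The widths $s_j\le u$ sum to at most $2u$, and at most $1+\log_2\lambda$ widths lie in $(u,\lambda u]$. These scales therefore contribute at most

$$\frac{\lambda}{1+\ln\lambda}\,(3+\log_2\lambda)\,u\le3\lambda u=3d(u).\qquad∎$$

**Excluding a Third Label** The restriction to two values matters. A convex potential charges less for many small steps than for one long jump, so intermediate labels could make the last term of Lemma 4 too small. The next lemma shows that, at a suitable step size, a third label is rare. It is a discrete counterpart of the structure theorem for partitions of finite perimeter [1]. The telescoping in its proof is the device known as coarse differentiation (see [15]).

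Let $e_0,\dots,e_{h-1}$ be the unit vectors of $\mathbb Z^h$. The *star* with centre $k$ and step $t$ consists of $k$ and the $h$ points $k-te_y$.

**Lemma 5.** *Let $f$ be a function on $\mathbb Z^h$ that is constant outside a finite set. Let $\Pi$ be the number of pairs $(k,y)$ with $f(k)\ne f(k-e_y)$. Let $S_t$ be the number of stars of step $t$ on which $f$ takes at least three values. Then*

$$\sum_{t=2,4,8,\dots}S_t/t\le14h^2\,\Pi .$$

*Proof.* Let $N(v)$ count the points $k$ with $f(k)\ne f(k+v)$. This count is subadditive in $v$, so $N(v)\le\|v\|_1\Pi$.

Call a triple $(k-v,k,k+v)$ *broken* if its middle value differs from both of the others. The number $R(v)$ of broken triples of step $v$ is at most $2N(v)-N(2v)$. Telescoping gives

$$\sum_{i\ge0}2^{-i}R(2^iv)\le2N(v)\le2\|v\|_1\Pi . \tag{11}$$

Suppose that a star of step $t$ carries three values. Then $f(k)$, $f(k-te_y)$ and $f(k-te_{y'})$ are distinct for some $y<y'$. Name these values $0,1,2$ respectively, and write $[p,q]$ for the point $k-\frac t2(pe_y+qe_{y'})$. Assume that none of the triples below, nor their images under $[p,q]\mapsto[q,p]$, is broken.

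- The triple $[2,0],[1,1],[0,2]$ gives $[1,1]$ the value $1$ or $2$. By symmetry, let it be $1$.
- The triple $[0,2],[0,0],[0,-2]$ gives $[0,-2]$ the value $0$.
- The triple $[2,0],[0,0],[-2,0]$ gives $[-2,0]$ the value $0$.
- The triple $[0,-2],[1,1],[2,4]$ gives $[2,4]$ the value $1$.
- The triple $[-2,0],[0,2],[2,4]$ gives $[2,4]$ the value $2$.

This is a contradiction. So one of seven triples (the five listed and the images of the last two) is broken. Each has step $\frac t2v$ with $\|v\|_1\le4$. For fixed $t$, $y$, $y'$ and a fixed one of the seven patterns, the triple determines $k$. Summing (11) over the patterns and the pairs $y<y'$ gives the bound $\frac{h^2}2\cdot7\cdot\frac12\cdot8\Pi$. ∎

**A Random Labelling** Fix $\eta\in(0,1)$ and a positive integer $\nu$. Let $A=4^\nu$ and

$$V=\{k\in\mathbb Z^h: A\le k_y\le3A+A/\eta^2\text{ for all }y\}.$$

We will let $\nu\to\infty$ with $\eta$ fixed. Implied constants may depend on $d$, $m$, $M$ and $\eta$, but not on $\nu$.

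Regard each $k\in V$ as a variable with fractional label $x_k=k/|k|$, where $|k|=\sum_yk_y$. We claim that there is a random labelling $f$ of $V$ such that, for all positive integers $t$ and whenever the points involved lie in $V$,

$$\Pr[f(k)=y]\le\alpha k_y/|k|, \tag{12}$$

$$\mathbb E\,\rho_m\big(f(k)-f(k-te_y)\big)\le\alpha mt/|k|, \tag{13}$$

$$\mathbb E\,\rho_M\big(f(k-te_{y+1})-f(k-te_y)\big)\le\alpha t/(|k|-t). \tag{14}$$

The two distributions in (13) have a coupling that disagrees with probability at most $t/|k|$. Those in (14) have a coupling whose difference is $-1$ with probability $t/(|k|-t)$, and $0$ otherwise. Any non-negative combination of the finitely many costs on the left is the energy of an instance. By the definition of $\alpha$, some labelling makes that combination at most the same combination of the right sides. The minimax theorem now proves the claim.

Extend $f$ by a constant outside $V$. The boundary of $V$ contributes $O(A^{h-1})$ to $\Pi$. By (13) with $t=1$, the pairs inside $V$ contribute $O(A^{h-1})$ in expectation. Lemma 5 therefore supplies a step $t\in\{2,4,\dots,2^\nu\}$ with

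$$\mathbb E\,S_t=O(tA^{h-1}/\nu). \tag{15}$$

We fix this $t$.

*Proof of Theorem 2.* Put $\sigma=\sqrt D$ and $\tau=\eta t/A$. Note that $\tau\to0$ as $\nu\to\infty$. Let $\phi$ be a centred Gaussian vector with covariance $C$. Let $r$ be uniform on $\{2A+1,\dots,3A\}^h$, with $\phi$, $r$ and $f$ independent. Define

$$k_y=r_y+t\,\min\Big\{\Big\lfloor\frac1{\eta\tau}\Big\rfloor,\ \max\Big\{0,\Big\lfloor\frac{\phi_y-\sigma/2}{\tau}\Big\rfloor\Big\}\Big\}.$$

The star with centre $k$ and step $t$ lies in $V$. No value of $k$ has probability above $A^{-h}$. Replacing $\phi$ by $\phi-\tau e_y$ either leaves $k$ unchanged or turns it into $k-te_y$.

Write $\ell=f(k)$ and $\ell_y=f(k-te_y)$. For fixed $r$ and $f$, regard $G_y(\phi)=\frac{|k|}tK(\ell-y)$ as a function of $\phi$. We estimate

$$H=\sum_y\mathbb E\big[G_y(\phi)-G_y(\phi-\tau e_y)\big]$$

from both sides.

*Upper estimate.* Each difference is either zero or

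$$K(\ell-y)+\frac{|k|-t}t\big(K(\ell-y)-K(\ell_y-y)\big).$$

By (10),

$$H\le2h+\mathbb E\Big[\frac{|k|-t}t\sum_y\big(K(\ell-y)-K(\ell_y-y)\big)_+\Big].$$

By (15), the star carries three or more labels with probability $O(t/(A\nu))$. The quantity in brackets is always $O(A/t)$, so this event contributes $O(1/\nu)$. Otherwise Lemma 4 applies. Its right side is non-negative, and (13) and (14) bound its expectation for each $k$. We obtain

$$H\le2h+(4+4+3)\alpha h+O(1/\nu). \tag{16}$$

*Lower estimate.* Let $\xi=C^{-1}\phi$. Translating the Gaussian density gives

$$\mathbb E\big[G_y(\phi)-G_y(\phi-\tau e_y)\big]=\mathbb E\Big[\tau G_y(\phi)\cdot\frac{1-\exp(-\tau\xi_y-\tau^2(C^{-1})_{yy}/2)}{\tau}\Big].$$

The fraction tends to $\xi_y$ in $L^1$ as $\tau\to0$. The factor $\tau G_y=ZK(\ell-y)$, where $Z=\eta|k|/A$, is bounded independently of $\nu$. Since $\sum_yK(\ell-y)\xi_y=\phi_\ell$,

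$$H=\mathbb E[Z\phi_\ell]+o(1)\ge\frac\sigma2\,\mathbb E Z-\mathbb E\big[Z(\sigma/2-\phi_\ell)_+\big]+o(1). \tag{17}$$

If $\phi_y<\sigma/2$, then $k_y\le3A$. So (12) bounds the subtracted term by

$$3\eta\alpha\sum_y\mathbb E(\sigma/2-\phi_y)_+\le3\eta\alpha h\sigma .$$

The definition of $k$ also gives

$$Z\ge\sum_y\big(\min\{(\phi_y-\sigma/2)_+,\,1/\eta\}-\tau\big).$$

Combine (16) and (17), let $\nu\to\infty$, and then let $\eta\to0$. With $\mathcal N$ a standard normal variable, the result is

$$\tfrac12\,\mathbb E(\mathcal N-\tfrac12)_+\cdot Dh\le2h+11\alpha h .$$

Since $\mathbb E(\mathcal N-\frac12)_+=0.197\ldots>2/11$ and $\alpha\ge1$, we get $D\le143\alpha$. By (8) and (9), $\Gamma\le8\alpha+143\alpha=151\alpha$. ∎

### 3.2 Hardness

The result of [17] concerns a single metric. That of [4] requires the Potts potential, which is absent when $m>1$. We therefore give the reduction, following their method. It uses two statements.

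- **Unique Games Conjecture** [9]. For every $\delta>0$ there is an $R$ for which the following is NP-hard. Given a distribution on constraints $(u,v,\pi)$, with $\pi$ a permutation of $\{1,\dots,R\}$, decide whether some assignment $g$ satisfies $\pi(g(u))=g(v)$ with probability at least $1-\delta$, or every assignment does so with probability at most $\delta$. By adding the reversed constraints, we may assume that $u$ and $v$ have the same distribution.

- **Friedgut's theorem** ([5]; see [18, §10.3] for product spaces). Fix a finite probability space $\Omega$, a finite range and $I,\gamma>0$. There is an $N$, independent of $R$, with the following property. Let $X^{(i)}$ denote $X\in\Omega^R$ with coordinate $i$ resampled. Every function $F$ with $\sum_i\Pr[F(X)\ne F(X^{(i)})]\le I$ agrees, with probability at least $1-\gamma$, with a function of at most $N$ coordinates. The case of a finite range follows from the Boolean case, applied to the indicator of each value.

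*Proof of Theorem 3.* Let $\alpha'<\Gamma/151$. By Theorem 2 there is an instance, which we may take to be rational, whose optimal energy $Q^*$ and LP optimum $Q_0$ satisfy $Q^*-\varepsilon>\alpha'(Q_0+\varepsilon)$ for some $\varepsilon>0$. Let it have $n$ variables and an optimal LP solution $x$.

Given a unique game, create a variable for each triple $(u,a,X)$ with $X\in\operatorname{supp}(x_a)^R$. A labelling is a family of functions $F_{u,a}$. Its energy is the sum of three terms:

1. $\mathbb E_u\big[\sum_a\mathbb E\,\theta_a(F_{u,a}(X))+\sum_{(a,b)}w_{ab}\,\mathbb E\,\rho_{ab}(F_{u,a}(X)-F_{u,b}(Y))\big]$;
2. $\eta\,\mathbb E_u\sum_a\sum_{i=1}^R\mathbb E\,\rho_m(F_{u,a}(X)-F_{u,a}(X^{(i)}))$;
3. $W\,\mathbb E_{(u,v,\pi)}\sum_a\mathbb E\,\rho_m(F_{u,a}(X\circ\pi)-F_{v,a}(X))$.

Here $X\sim x_a^{\otimes R}$ and $(X,Y)\sim x_{ab}^{\otimes R}$. For fixed $R$, this is an instance of (1) of polynomial size, with truncation factors in $\{m,M\}$.

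Choose $\gamma>0$ so small that the bracket in term 1 is at least $Q^*-\varepsilon/2$ whenever each $F_{u,a}$ agrees with a constant with probability at least $1-\gamma$. Set

$$p=\frac{\varepsilon}{2Q^*},\qquad \eta=\frac{\varepsilon}{2nm},\qquad W=\frac{32Q^*}{\gamma p},\qquad I=\frac{8Q^*}{\eta p}.$$

Let $N$ be given by Friedgut's theorem for $I$, the error $\gamma/8$ and all the distributions $x_a$. Finally take $\delta<\min\{\varepsilon/(2Wnm),\ p/(2n^2N^2)\}$.

If an assignment $g$ satisfies a $1-\delta$ fraction of the constraints, the labelling $F_{u,a}(X)=X_{g(u)}$ has energy at most $Q_0+\eta nm+Wnm\delta\le Q_0+\varepsilon$.

Conversely, suppose that a labelling has energy at most $Q^*-\varepsilon$. By term 1, with probability at least $p$ over $u$, some $F_{u,a}$ differs from every constant with probability more than $\gamma$. Apply Markov's inequality to terms 2 and 3, using $\rho_m(z)\ge1$ for $z\ne0$. With probability at least $p-3p/8>p/2$, a random constraint has such a $u$ and also satisfies both of the following:

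- All functions at $u$ and at $v$ meet the hypothesis of Friedgut's theorem.
- For every $a$, $F_{u,a}(X\circ\pi)\ne F_{v,a}(X)$ with probability at most $\gamma/4$.

For such a constraint, take an $a$ for which $F_{u,a}$ is far from constant. The two approximating functions of at most $N$ coordinates, evaluated at $X\circ\pi$ and $X$, agree with probability at least $1-\gamma/2$. If they read disjoint coordinates of $X$, they would be independent. Each would then equal a constant with probability at least $1-\gamma/2$. This would put $F_{u,a}$ within $5\gamma/8$ of a constant, a contradiction. So they read a common coordinate.

Assign to each vertex a random one of the at most $nN$ coordinates used by its approximating functions, or an arbitrary coordinate if there are none. In expectation this satisfies at least a $p/(2n^2N^2)>\delta$ fraction of the constraints. A multiplicative bound of $\alpha'$ would therefore decide the unique game. ∎

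## 4 Discussion

For every prior satisfying (2), we have determined up to absolute constants the integrality gap under varying truncation, and matched it using only st-MINCUT. The form of (3) has a simple reading. One level of range moves, at a scale where the chord slope is $\lambda$, loses a factor of order $\lambda$ on edges with a large truncation factor. The level can then afford polynomially many children in $\lambda$ on edges with a small truncation factor, and so it advances by about $\log\lambda$ dyadic scales. Each scale thus costs about $\lambda/\log\lambda$. Theorem 2 shows that no rounding scheme avoids the sum of these costs.

The constants have not been optimized. For the truncated linear metric with a common truncation factor, the bound $2+\sqrt2$ of [3, 13] is smaller than ours. We have not evaluated the algorithm experimentally, and the instances behind our lower bounds are large and are not image grids. Two cases lie outside our analysis: skewed priors in which neither side dominates the other, and random fields in which the convex function itself changes from edge to edge.
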